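# The Optimal Competitive Ratio for Online Monotone k-Submodular Maximization with Large Budgets and Free Disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online allocation with free disposal, each arriving element receives a label irrevocably, labels may be over-allocated, and the algorithm is paid for the best feasible part of its allocation. We determine the optimal competitive ratio of this problem for monotone $k$-submodular objectives, when $k$ is arbitrary and the per-label budgets are large. It is $0.3178\ldots$. More generally, if the algorithm may keep $c$ times as many elements per label as the optimum, the optimal ratio is
$$R(c)=\max_{d\ge 1}\frac{1-e^{-cd}}{1+d},$$
which equals $\frac12(1-e^{-c})$ for $c\ge1.257$. The main contribution is the hardness result. It holds for randomized algorithms with unlimited time and memory that postpone all disposal to the end. It uses coverage objectives, applies to every value of the budgets, and needs a number of labels that depends only on $c$ and the accuracy. A known threshold algorithm, with adjusted parameters, matches it as the budgets grow. For submodular welfare with one budget per advertiser, we prove an unconditional upper bound of $\frac12(1-e^{-2c})$, which we do not show to be tight.

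## 1. Introduction

We consider the online maximization of a monotone $k$-submodular function $f$ under a size constraint for each label. The elements of a ground set $V$ arrive one by one, and each can be given to one of $k$ labels. The benchmark is the best tuple of disjoint sets $(S_1,\dots,S_k)$ with $|S_i|\le B_i$.

The motivating application is display advertising (Feldman et al., 2009). Elements are impressions, labels are contracts, and $B_i$ is the size of contract $i$. A contract may receive extra impressions, and only its best $B_i$ impressions count. For linear objectives and large budgets, the optimal ratio is $1-1/e$. A $k$-submodular objective also accounts for overlap between impressions, within a contract and across contracts.

Ene & Nguyen (2022) gave an algorithm for this setting whose ratio tends to $0.2953$ as the budgets grow. Spaeh et al. (2023) raised the limit to $0.3178$. Both algorithms are deterministic, store one solution, and evict an element as soon as a budget is exceeded. The advertising model requires none of this. A platform can randomize, remember everything, and decide at the end which impressions to count. For a linear objective the timing of disposal is irrelevant. For a submodular objective it could matter, since an element that is redundant now may become useful when another is dropped. This raises the question of whether these freedoms allow a better ratio, such as the $1/3$ of offline Greedy (Ohsaka & Yoshida, 2015) or the $1/2$ that is achievable without budgets.

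We show that they do not, and we determine how much extra capacity helps. Suppose that the algorithm may keep $cB_i$ elements of label $i$, while the optimum keeps $B_i$. Define
$$R(c)=\max_{d\ge1}\frac{1-e^{-cd}}{1+d}.$$
No algorithm beats $R(c)$ for all $k$ (Theorem 4.1), and a deterministic algorithm with immediate disposal approaches $R(c)$ as the budgets grow (Theorem 3.1). Since $R(1)\approx0.3178$, the algorithm of Spaeh et al. is optimal for large budgets among all online algorithms.

The curve has two regimes, separated by the positive root $c^*\approx1.2564$ of $e^c=1+2c$. Below $c^*$, the bottleneck in our hard instance is capacity. Above $c^*$, the algorithm also runs short of elements, and $R(c)=\frac12(1-e^{-c})$. In this regime the loss due to budgets and the loss due to $k$-submodularity multiply exactly. In particular, no constant factor of extra capacity restores the ratio $1/2$. Table 1 compares our bound with earlier ones.

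*Table 1. Upper bounds on the achievable ratio. We write $r$ for the total budget.*

| Reference | Algorithms covered | Setting | Bound |
|---|---|---|---|
| Kapralov et al. (2013) | polynomial time, unless NP = RP | online, no budgets | $1/2$ |
| Chan et al. (2017) | deterministic | immediate disposal | $0.382$ |
| Chan et al. (2017) | deterministic, every swap increases $f$ | immediate disposal, large budget | $0.3178$ |
| Hajiaghayi et al. (2026) | randomized, $r\,\mathrm{polylog}\lvert V\rvert$ bits | streaming, unit budgets | $0.3178$ |
| Theorem 4.1 **(this paper)** | all randomized | deferred disposal, any budget | $R(c)$ |

**Techniques:** Our hard instance builds on the streaming lower bound of Hajiaghayi et al. (2026) for partition matroids. We take three ideas from that work: prices that follow a martingale, the rule that schedules offers at the returns of this martingale (our Lemma 4.2), and the charging of coverage to tangent lines. We prove everything that we use.

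Their theorem relies on a memory bound, so it does not apply to our model. We replace the memory bound by competition among labels: choosing a label for an element amounts to guessing a secret that the oracle does not yet reveal. We also make elements scarce, and we give the offer rule a parameter that trades the price of capacity against the price of elements. This produces the second regime of $R(c)$.

Our results leave two gaps. For small budgets, the algorithm does not meet the hardness bound. For objectives of the form $\sum_if_i(S_i)$, we only place the optimal large-budget ratio between $R(c)$ and $\frac12(1-e^{-2c})$ (Theorem 5.1).

**Other related work:** Buchbinder et al. (2015) studied online submodular maximization with immediate disposal. The ratio $0.3178$ was obtained for partition matroids in that model by Chan et al. (2017), and for general matroids in streams by Feldman et al. (2022). Without constraints, the offline value-oracle threshold for monotone $k$-submodular maximization is $k/(2k-1)$ (Iwata et al., 2016; Chen, 2026). Hiding one relevant coordinate among many is a familiar device in streaming lower bounds for matching (Goel et al., 2012; Kapralov, 2013). Revealing each correct choice just after it has passed is also the basis of the lower bound of Feldman et al. (2020).

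## 2. Preliminaries

### 2.1. Notation and Definitions

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Let $(k+1)^V$ be the set of $k$-tuples $\mathbf X=(X_1,\dots,X_k)$ of disjoint subsets of $V$. We also view $\mathbf X$ as the set of pairs $(e,i)$ with $e\in X_i$, and we write $\mathbf X\preceq\mathbf Y$ for containment. For an element $e$ that $\mathbf X$ does not use, $\Delta_{e,i}f(\mathbf X)$ is the gain from adding $(e,i)$.

By the characterization of Ward & Živný (2016), $f$ is **monotone $k$-submodular** if and only if
$$\Delta_{e,i}f(\mathbf X)\ge\Delta_{e,i}f(\mathbf Y)\ge0$$
whenever $\mathbf X\preceq\mathbf Y$ and $\mathbf Y$ does not use $e$. We assume $f(\emptyset,\dots,\emptyset)=0$.

In a **coverage objective**, each pair $(e,i)$ covers a set of weighted *features*, and $f(\mathbf X)$ is the total weight covered by the pairs of $\mathbf X$. Such an objective is monotone $k$-submodular.

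### 2.2. Problem Definition

The budgets $B_1,\dots,B_k$ and a factor $c>0$ are known in advance. The standard problem is $c=1$. The objective and the arrival order are fixed before the algorithm makes its random choices. When an element arrives, the algorithm may evaluate $f$ on any tuples of the elements seen so far. It then gives the element to at most one label, irrevocably. If $\mathbf X$ is the final allocation, the payoff under **deferred disposal** is
$$\max\{f(\mathbf S):\ \mathbf S\preceq\mathbf X,\ |S_i|\le cB_i\ \ \forall i\in[k]\}.$$
Under **immediate disposal**, the algorithm must itself maintain such a tuple $\mathbf S$, and evicted elements never return. This can only lower the payoff.

Let $\mathbf S^*$ maximize $f$ subject to $|S_i^*|\le B_i$ for all $i$. An algorithm is $\rho$-competitive if its expected payoff is at least $\rho f(\mathbf S^*)$ on every instance.

## 3. Achieving the Ratio R(c)

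### 3.1. Algorithm

Algorithm 1 is the algorithm of Spaeh et al. (2023), except that the capacity $A_i=\lfloor cB_i\rfloor$ may differ from the budget $B_i$. The analysis follows theirs. We include it because it shows where the restriction $d\ge1$ comes from.

> **Algorithm 1**
>
> **Parameters:** $d\ge1$, $\ g_i=1+d/B_i$, $\ \kappa_i=(1+d)/(g_i^{A_i}-1)$.
>
> Start with $\mathbf S$ empty and $\phi_i=0$ for all $i$. For each arriving element $e$:
>
> 1. Choose $i$ maximizing $\Delta_{e,i}f(\mathbf S)-\phi_i$, and set $w_e=\Delta_{e,i}f(\mathbf S)$.
> 2. If $w_e<\phi_i$, discard $e$ and go to the next element.
> 3. If $|S_i|=A_i$, evict an element of $S_i$ of least weight. Add $e$ to $S_i$.
> 4. Let $w_{(1)}\ge\dots\ge w_{(A_i)}$ be the weights in $S_i$, padded with zeros. Set $\phi_i=\frac{\kappa_i}{B_i}\sum_{j=1}^{A_i}g_i^{\,j-1}w_{(j)}$.

**Theorem 3.1.** *Suppose that $A_i\ge1$ for all $i$. Algorithm 1 uses immediate disposal, $O(\sum_iA_i)$ space and $O(k|V|)$ function evaluations. Its solution satisfies*
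$$f(\mathbf S)\ge\min_{i\in[k]}\frac{1-(1+d/B_i)^{-A_i}}{1+d}\cdot f(\mathbf S^*).$$
*For the best choice of $d$, the ratio tends to $R(c)$ as $\min_iB_i\to\infty$.*

### 3.2. Space and Time Analysis

The algorithm stores $\mathbf S$, the weights of its elements, and $k$ thresholds. Each arrival takes $O(k)$ evaluations and $O(k+\max_iA_i)$ further operations.

### 3.3. Analysis of the Competitive Ratio

Suppose that label $i$ accepts an element of weight $w$. Let $\phi$ and $w'=w_{(A_i)}$ be its threshold and least weight beforehand. The coefficients in step 4 sum to $(1+d)/d>1$, so $w\ge\phi\ge w'$. Hence thresholds never decrease.

Let $\mathbf X$ consist of all pairs that were ever accepted. For an accepted element $e$, let $u_e$ be $w_e$ minus the threshold that it passed. Let $u_e=0$ for the other elements. Diminishing returns gives
$$f(\mathbf S)\ge\sum_{(e,i)\in\mathbf S}w_e,\qquad f(\mathbf X)\le\sum_{(e,i)\in\mathbf X}w_e.$$

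Transform $\mathbf S^*$ into $\mathbf X$ one element at a time, in arrival order. When we reach $e$, the current tuple contains the solution that the algorithm held when $e$ arrived. Removing a pair $(e,j)\in\mathbf S^*$ therefore loses at most $u_e+\phi_j$, where $\phi_j$ is the final threshold. Adding a pair of $\mathbf X$ loses nothing. Thus
$$f(\mathbf S^*)\le\sum_{(e,i)\in\mathbf X}(w_e+u_e)+\sum_iB_i\phi_i.\tag{1}$$

Consider again one acceptance. The coefficients in step 4 increase with $j$, so the sorted order minimizes the sum. Placing $w$ first instead shows that the new threshold is at most $g_i\phi+\frac{\kappa_i}{B_i}(w-g_i^{A_i}w')$. The right side of (1) therefore grows by at most
$$(2+\kappa_i)w+(d-1)\phi-\kappa_ig_i^{A_i}w'\ \le\ \frac{1+d}{1-g_i^{-A_i}}\,(w-w').$$
Here we used $d\ge1$, $\phi\le w$, and $1+d+\kappa_i=\kappa_ig_i^{A_i}$. The total weight of $\mathbf S$ grows by $w-w'$. Summing over all acceptances proves Theorem 3.1. ∎

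## 4. Hardness for Monotone k-Submodular Maximization

The following theorem is our main result. This section gives the construction and the lemmas. Their proofs are in Section A.

**Theorem 4.1.** *For every $c>0$ and $\epsilon>0$ there is an integer $k$ such that the following holds for every $B\ge1$. No randomized algorithm with deferred disposal is $(R(c)+\epsilon)$-competitive on instances with $k$ labels, all budgets equal to $B$, and a coverage objective. No restriction is placed on time, memory, or the number of queries.*

In outline, every label and every feature follows a random walk. A label is offered more valuable elements whenever its walk reaches a new maximum. With a wrong guess, a label covers features whose future walk is the same as its own. Labels that cover the same features therefore tend to keep them together or lose them together. With a right guess, a label at its final maximum can cover features with any future. The optimum uses such guesses to cover nearly everything.

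### 4.1. Offers Along a Random Walk

Fix an integer $m\ge1$ and rationals $\gamma>1$ and $\lambda\in[1/\gamma,1)$. A *path* is a sequence of steps $\omega_1,\omega_2,\ldots\in\{-1,1\}$. Its position on *day* $s$ is $p_s=\omega_1+\dots+\omega_{s-1}$. When $p_s\to-\infty$, the *climb* from day $s$ is
$$D_s=\max_{s'\ge s}p_{s'}-p_s.$$
A *random path* has independent steps, each equal to $+1$ with probability $1/(\gamma+1)$. It tends to $-\infty$ almost surely. By the gambler's ruin formula, each $D_s$ is distributed as a variable $D$ with $\Pr[D\ge j]=\gamma^{-j}$.

Define the nonincreasing function
$$L(j)=1-\lambda^{(m-j)^+}.$$

**Lemma 4.2.** *There are rational numbers $\pi_{s,r}\ge0$, for $r>s$, with the following properties. Each is a function of the sequence $(\omega_s,\dots,\omega_{r-1})$ alone, and vanishes unless $p_r=p_s-1$. On every path that tends to $-\infty$,*
$$\sum_{r>s}\pi_{s,r}\le1\qquad\text{and}\qquad\sum_{r>s}\pi_{s,r}L(D_r)=L(D_s+1).$$

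A *chain* born on day $\tau$ makes an *offer* on day $\tau$. After an offer on day $s$, it draws an independent uniform *coin* $U\in(0,1]$. Its next offer is on the first day $r$ with $\sum_{r'\le r}\pi_{s,r'}\ge U$. If there is no such day, the offer on day $s$ is its last.

Let $\mathcal O_{\tau,s}$ be the event that the chain born on day $\tau$ makes an offer on day $s$. This event depends only on $\omega_{<s}$ and on earlier coins. An offer on day $s$ is *low* if $D_s<m$. Let $Z_\tau$ be the number of low offers of the chain. Define
$$P=1-\gamma^{-m},\qquad\psi=\mathbb E[\lambda^{m-1-D}\mid D<m],\qquad h=\frac{\psi(1-\lambda)}{1-\lambda\psi}.$$
Finally, let $I(y)=1-y+y\ln y$. The tangent of slope $y\in(0,1]$ to the concave function $1-e^{-z}$ gives
$$1-e^{-z}\le I(y)+yz.\tag{2}$$

**Lemma 4.3.** *On a random path, the following hold.*

1. *Given the history before an offer, that offer is the last with probability $h$. The sum $o_s=\sum_{\tau=1}^s\Pr[\mathcal O_{\tau,s}]$ increases to $1/h$ as $s\to\infty$.*
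2. *Almost surely, $h\sum_{\tau=1}^s\mathbb E[\lambda^{Z_\tau}\mathbf 1_{\mathcal O_{\tau,s}}\mid\omega_{\ge s}]\le\min\{1,\psi\lambda^{m-D_s}\}$.*
3. *For every $\tau$, $\ \mathbb E[I(\lambda^{Z_\tau})]=\bar I$, where $\bar I=P(1-\lambda\psi)-\frac{\ln(1/\lambda)}{h}\lambda\psi^2P$.*

### 4.2. Instance

The instance has integer parameters $T,H,N$ and $K>K_0\ge1$. Let $K'=K-K_0$. There are $T$ days and $H$ *levels* $\ell\in\{0,\dots,H-1\}$. Day $s$ consists of the *rounds* $t=(s,a)$ for $a\in[K]$. Fix an integer $Q$ and a map $\chi:\mathbb Z_Q\to\{-1,1\}$ that equals $+1$ on a $1/(\gamma+1)$ fraction of $\mathbb Z_Q$.

**Secrets.** Each round $t$ has a secret $J_t\in[N]$, and each day $s$ has a secret $\xi_s\in\mathbb Z_Q$. They are uniform and independent, and they are the only randomness in the instance.

**Addresses.** An *address* is a tuple $x=(x_1,\dots,x_T)$. The block $x_s$ has an entry $x_s(t,j)\in\mathbb Z_Q$ for every round $t$ of days $1,\dots,s$ and every $j\in[N]$. The path of $x$ has steps
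$$\omega_s(x)=\chi\Big(\xi_s+\sum_tx_s(t,J_t)\Big),\qquad s\in[T].$$
For a round $t$ of day $s$, an index $j\in[N]$ and a vector $\sigma\in\mathbb Z_Q^T$, the *shift* $(t,j,\sigma)$ acts on suffixes $x_{\ge s}$. It adds $\sigma_{s'}$ to $x_{s'}(t,j)$ for every $s'\ge s$. Three facts follow from the definitions.

- **(F1)** For fixed secrets and a uniform address, the steps are those of a random path, and $\omega_s(x)$ depends only on $x_s$.
- **(F2)** For a fixed address, given all $J_t$ and $\xi_{<s}$, the steps $\omega_{\ge s}(x)$ are those of a random path.
- **(F3)** A shift with $j\ne J_t$ changes no step. For $j=J_t$ and uniform $\sigma$, the steps of the shifted suffix are those of a random path.

**Labels.** Let $G$ be a finite cyclic group, whose members we call *copies*. For each copy $g\in G$ and birth day $\tau\in[T]$ there are $\Lambda$ labels, with every address used equally often. Thus $k=|G|T\Lambda$. A label with birth day $\tau$ and address $x$ is *on sale at level $\ell$ on day $s$* if $s$ is the first day, from $\tau$ on, with $p_s(x)-p_\tau(x)=\ell$.

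Define
$$C_\ell=\frac{\Lambda(1-1/\gamma)\gamma^{-\ell}}{hK},\qquad M_{s,\ell}=\frac{C_\ell}{\text{number of suffixes }x_{\ge s}}.$$
We choose $\Lambda$ so that the numbers $hC_\ell$, $M_{s,\ell}$ and $M_{s,\ell}\pi_{s,r}$ for $r\le T$ are all integers. This is possible because only finitely many rationals are involved. We then choose $G$ large enough to fix, for each $(s,\ell)$, a surjection
$$\mathrm{guess}_{s,\ell}:G\to[N]\times\mathbb Z_Q^T\times[M_{s,\ell}].$$
None of these choices depends on $B$.

**Features.** There is a *sheet* of features for each copy $g$, index $b\in[B]$, level $\ell$ and birth day $\tau$. A sheet has weight $1$, spread uniformly over all pairs $(y,v)$. Here $y$ is an address, and $v$ has an entry
$$v_{t,j}\in[K-a+1]\times[M_{s,\ell}]$$
for each round $t=(s,a)$ and each $j\in[N]$. The total weight of all features is $W=|G|BHT$.

The *exit round* of a feature on day $s$ is the first round $t$ of that day in which the first component of $v_{t,J_t}$ is $1$. If that entry is $(1,u)$, the feature's coin for the day is $u/M_{s,\ell}$. Within a sheet, the exit rounds are uniform on the $K$ rounds of each day. They are independent of one another and of the coins.

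Each feature runs a chain born on day $\tau$ along the path of $y$, using these coins. It is *open* in round $t$ of day $s$ if it makes an offer on day $s$ and has not exited in an earlier round of that day.

Let $t=(s,a)$ be a round, $z$ a suffix from day $s$, $j\in[N]$ and $u\in[M_{s,\ell}]$. The *cell* $(g,b,\ell,t,z,j,u)$ consists of the features with indices $(g,b,\ell)$ and any birth day that are open in round $t$ and satisfy $y_{\ge s}=z$ and $v_{t,j}=(1,u)$. Its weight is
$$o_s\cdot\frac{K-a+1}{K}\cdot\frac{1}{(K-a+1)\,C_\ell}=h\,o_s\,\theta_\ell\le\theta_\ell,\qquad\text{where}\quad\theta_\ell=\frac1{hKC_\ell}=\frac{\gamma^\ell}{\Lambda(1-1/\gamma)}.\tag{3}$$

**Elements.** Elements arrive round by round, in the first $K'$ rounds of each day. In such a round $t=(s,a)$, there are $hC_\ell$ *bundles* for each pair $(b,\ell)$. A bundle has one element for each $g'\in G$.

Suppose that this element is given to a label with copy $g$ and address $x$. The pair covers nothing unless the label is on sale at level $\ell$ on day $s$. In that case, let
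$$(j,\sigma,u)=\mathrm{guess}_{s,\ell}(g+g'),$$
and let $z$ be the image of $x_{\ge s}$ under the shift $(t,j,\sigma)$. The pair covers the cell $(g,b,\ell,t,z,j,u)$. It is *right* if $j=J_t$ and *wrong* otherwise.

The objective $f$ is the resulting coverage function. We record two more facts.

- **(F4)** The restriction of $f$ to the elements up to and including round $t$ of day $s$ depends only on $\xi_{<s}$ and on the secrets $J_{t'}$ of rounds $t'$ before $t$. Indeed, these determine which labels are on sale and which features are open.
- **(F5)** The sum of $\theta_\ell$ over all elements, each taken at its own level, is $(K'/K)W\le W$.

### 4.3. Analysis of the Competitive Ratio

The optimum covers almost all of the features.

**Lemma 4.4.** *For every value of the secrets, $f(\mathbf S^*)\ge(K'/K-\delta_T)W$. Here $\delta_T$ depends only on $\gamma,\lambda,m,H,T$, and it tends to $0$ as $T\to\infty$.*

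We bound the payoff of an algorithm by pricing its two resources. Capacity is priced by a constant $\nu$, and elements are priced by a function $\mu$ of the climb:
$$\nu=\psi\gamma^{-m},\qquad\mu(D)=\psi\,(\lambda^{m-D}-\gamma^{D-m})\,\mathbf 1_{D<m}.$$
Since $\lambda\ge1/\gamma$, we have $\mu\ge0$.

**Lemma 4.5.** *Every deterministic algorithm has expected payoff, over the secrets, at most*
$$W\left(\bar I+\Big(1+\frac1{K_0}\Big)\Big(c\nu\Big(1+\frac{H_0}{H}\Big)+\mathbb E[\mu(D)]\Big)+\frac1N\right),$$
*where $H_0$ depends only on $\gamma,\lambda,m$.*

It remains to choose the parameters of the walk.

**Lemma 4.6.** *For every $c>0$, the parameters $\gamma,\lambda,m$ can be chosen so that $\bar I+c\nu+\mathbb E[\mu(D)]$ is arbitrarily close to $R(c)$. If $c\le c^*$, one can take $\lambda=1/\gamma$.*

*Proof of Theorem 4.1.* Choose $\gamma,\lambda,m$ by Lemma 4.6. Take $K_0$, $H$ and $N$ large, then $K$ much larger than $K_0$, and then $T$ large. This fixes $k$ independently of $B$. A randomized algorithm is a mixture of deterministic ones, so Lemma 4.5 also bounds its expected payoff. Some value of the secrets gives a payoff no larger than this bound. By Lemma 4.4, the ratio on that instance is less than $R(c)+\epsilon$. ∎

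*Remark 4.7.* For $c\le c^*$ we have $\mu=0$, and the proof uses the supply of elements only to bound the right pairs. The bound $R(c)$ then persists if each element may be given provisionally to any fixed number $q$ of labels, with one of them chosen at the end. The term $1/N$ in Lemma 4.5 becomes $q/N$, so $k$ also depends on $q$.

## 5. Submodular Welfare with Cardinality Constraints

In Section 4, different labels cover common features. We now consider the special case $f(\mathbf S)=\sum_if_i(S_i)$, in which each advertiser has its own monotone submodular valuation and a single budget. Theorem 3.1 still applies. The next theorem shows that budgets push the ratio below $1/2$ here too.

**Theorem 5.1.** *For every $c>0$ and $\epsilon>0$ there are $k$ and $B_0$ such that the following holds for all $B\ge B_0$. No randomized algorithm with deferred disposal is $\big(\frac12(1-e^{-2c})+\epsilon\big)$-competitive on instances with $k$ advertisers, coverage valuations $f_i$, and all budgets equal to $B$.*

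For $c=1$ the bound is below $0.4324$. The proof, in Section B, retires advertisers in random order, as in Karp et al. (1990) and Kapralov et al. (2013). The rounds of Section 4.2 take the place of the complexity assumption in the latter work.

## A. Analysis of the Hard Instance

### A.1. Proof of Lemma 4.2

Translate the path so that $p_s=1$. Let $r_1<r_2<\cdots$ be the later days with position $0$. Write $p[a,b]=\max_{a\le s'\le b}p_{s'}$. Define $\pi_i=\pi_{s,r_i}$ recursively by
$$\sum_{j\le i}\pi_jL(p[r_j,r_i])=L(p[s,r_i]),\tag{4}$$
and set $\pi_{s,r}=0$ on all other days. The coefficient of $\pi_i$ is $L(0)>0$. Hence $\pi_i$ is well defined, rational, and determined by $\omega_s,\dots,\omega_{r_i-1}$.

We show by induction that $\pi_i\ge0$ and $\sum_{j\le i}\pi_j\le1$. This is clear for $i=1$. For $i>1$, the monotonicity of $L$ gives two bounds on $\sum_{j<i}\pi_jL(p[r_j,r_i])$:

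- It is at most $L(p[s,r_{i-1}])$, by (4) for $i-1$.
- It is at most $L(p[r_{i-1},r_i])$, because $\sum_{j<i}\pi_j\le1$.

The smaller of these bounds is $L(p[s,r_i])$, so $\pi_i\ge0$. If $L(p[s,r_i])=0$, then $\pi_i=0$ and the sum is unchanged. Otherwise every coefficient in (4) is at least $L(p[s,r_i])>0$, and so $\sum_{j\le i}\pi_j\le1$.

If the path tends to $-\infty$, there is a last day $r_n$ with position $0$, and all later positions are negative. Then $p[r_j,r_n]=D_{r_j}$ and $p[s,r_n]=D_s+1$. Equation (4) for $i=n$ is the claimed identity. ∎

### A.2. Proof of Lemma 4.3

From the definitions, $\mathbb E[L(D)]=P(1-\lambda\psi)$ and $\mathbb E[L(D+1)]=P(1-\psi)$. The variable $\pi_{s,r}$ is independent of $D_r$. Taking expectations in Lemma 4.2 therefore gives
$$\mathbb E\Big[\sum_r\pi_{s,r}\Big]=\frac{1-\psi}{1-\lambda\psi}=1-h.$$
The steps $\omega_{\ge s}$ and the new coin are independent of the history before day $s$. So each offer is the last with conditional probability $h>0$. The number of offers is almost surely finite and has mean $1/h$. By translation invariance, $o_s$ is the expected number of offers in the first $s$ days of a chain. This proves part 1.

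Next we show that, almost surely,
$$\mathbb E[\lambda^{Z_\tau}\mid\omega]=1-L(D_\tau).\tag{5}$$
Fix a path on which the chain is almost surely finite. Let $n_i$ be the number of low offers among the first $i$. Put $\Phi_i=\lambda^{n_{i-1}}(1-L(D_s))$ if the $i$-th offer is on day $s$, and $\Phi_i=\lambda^{Z_\tau}$ if there is no $i$-th offer. In the first case, Lemma 4.2 shows that the conditional expectation of $\Phi_{i+1}$ is
$$\lambda^{n_i}\Big(1-\sum_r\pi_{s,r}L(D_r)\Big)=\lambda^{n_i}\lambda^{(m-1-D_s)^+}=\lambda^{n_{i-1}}\lambda^{(m-D_s)^+}=\Phi_i.$$
Thus $\Phi_i$ is a bounded martingale with limit $\lambda^{Z_\tau}$, and (5) follows.

Call an offer on day $s'<s$ *alive on day $s$* if $p[s',s]<p_{s'}+m$. Let $Y_{\tau,s}$ be the number of such offers. It is determined by the history before day $s$. Put
$$\eta_{\tau,s}=\mathbb E[\lambda^{Y_{\tau,s}}\mathbf 1_{\mathcal O_{\tau,s}}].$$

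Suppose that there is an offer on day $s$. The earlier offers were made at the distinct positions $p_s+1,p_s+2,\ldots$. An earlier offer at position $p_s+i$ is low exactly when it is alive on day $s$ and $i>D_s-m$. Hence at least $Y_{\tau,s}-(D_s-m)^+$ earlier offers are low, and exactly $Y_{\tau,s}$ are low if $D_s<m$. From day $s$ on, the chain behaves as a chain born on day $s$. By (5),
$$\mathbb E[\lambda^{Z_\tau}\mathbf 1_{\mathcal O_{\tau,s}}\mid\omega_{\ge s}]\le\eta_{\tau,s}\lambda^{m-D_s},\quad\text{with equality if }D_s<m.\tag{6}$$

Telescoping over the low offers gives
$$1-\lambda^{Z_\tau}=(1-\lambda)\sum_{s\ge\tau}\mathbf 1_{\mathcal O_{\tau,s}}\mathbf 1_{D_s<m}\,\lambda^{Y_{\tau,s}}.$$
Taking expectations and using (5), we get $P(1-\lambda\psi)=(1-\lambda)P\sum_s\eta_{\tau,s}$. Therefore $\sum_{s\ge\tau}\eta_{\tau,s}=\psi/h$.

Since $\eta_{\tau,s}$ depends only on $s-\tau$, we also have $\sum_{\tau\le s}\eta_{\tau,s}\le\psi/h$. Together with (6), this gives the bound $\psi\lambda^{m-D_s}$ in part 2. The bound $1$ follows from $ho_s\le1$.

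Finally, the equality case of (6) gives
$$\mathbb E[Z_\tau\lambda^{Z_\tau}]=\sum_{s\ge\tau}\eta_{\tau,s}\,\mathbb E[\lambda^{m-D}\mathbf 1_{D<m}]=\frac\psi h\cdot\lambda\psi P.$$
Part 3 follows from $I(\lambda^Z)=1-\lambda^Z-\ln(1/\lambda)Z\lambda^Z$. ∎

### A.3. Proof of Lemma 4.4

Fix the secrets, a day $s$, a level $\ell$, an index $b$ and a copy.

Call a label *final* if it is on sale at level $\ell$ on day $s$ and its path goes no higher up to day $T$. A label is final for at most one pair $(s,\ell)$. Let $n_{s,\ell}$ be the probability that a random path reaches height $\ell$ within $s-1$ steps. It increases to $\gamma^{-\ell}$. By (F1), summing over birth days, the number $n_{\rm fin}$ of final labels in the copy satisfies
$$n_{\rm fin}\ge\Lambda\,n_{s,\ell}(1-1/\gamma)=\gamma^\ell n_{s,\ell}/\theta_\ell.$$

Call a cell of a round $t$ of day $s$ *closing* if $j=J_t$, and if an offer on day $s$ with suffix $z$ and coin $u/M_{s,\ell}$ has no successor up to day $T$. By Lemma 4.3, each round has at least $hC_\ell$ closing cells. A feature in a closing cell makes its last offer within $[T]$ on day $s$, and it exits in round $t$. Hence closing cells are pairwise disjoint, across all rounds and days.

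For each round $t$, the shifts $(t,J_t,\sigma)$ partition the suffixes into orbits. By (F1) and (F3), all orbits contain equally many final labels and equally many closing cells. With a suitable guess, a final label can cover any closing cell in its orbit.

Consider the flow network that routes each final label to a closing cell in its orbit, in one of the first $K'$ rounds, and each cell to its round. Labels and cells have capacity $1$, and rounds have capacity $hC_\ell$. Let
$$F=\min\{n_{\rm fin},\,K'hC_\ell\}\ge\min\{\gamma^\ell n_{s,\ell},\,K'/K\}/\theta_\ell.$$
Split a flow of value $F$ evenly among the final labels, then evenly among the rounds, and then evenly among the closing cells in the label's orbit. Each round carries $F/K'\le hC_\ell$, spread evenly over its closing cells. The flow is therefore feasible, and so there is an integral flow of value $F$.

For each unit of this flow, take a separate bundle of the corresponding round, and choose $g_0\in G$ that encodes the required guess. Give element $g'$ of the bundle to the corresponding label in copy $g_0-g'$. This realizes the flow in all copies at once.

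Do this for every $s$, $\ell$ and $b$. Each label receives at most one element for each $b$, so the solution is feasible. By (3), its value is at least
$$|G|B\sum_{s=1}^T\sum_{\ell<H}ho_s\min\{\gamma^\ell n_{s,\ell},\,K'/K\}.$$
Both $ho_s$ and $\gamma^\ell n_{s,\ell}$ increase to $1$. The lemma holds with $\delta_T$ equal to the average of $2-ho_s-\gamma^\ell n_{s,\ell}$ over all $(s,\ell)$. ∎

### A.4. Proof of Lemma 4.5

Let $\mathbf X$ be the allocation, and let $\mathbf S\preceq\mathbf X$ attain the payoff. The tuple $\mathbf S$ may depend on all of the secrets.

**Right pairs.** By (F4), the label chosen for an element of round $t$ is independent of $J_t$. So the pair is right with probability at most $1/N$. By (3) and (F5), the right pairs of $\mathbf X$ cover expected weight at most $W/N$. It remains to bound $f(\mathbf S')$,' where $\mathbf S'$ consists of the wrong pairs of $\mathbf S$.

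**Extending the chains.** For the analysis, append one common random tail $\omega_{T+1},\omega_{T+2},\ldots$ to all paths. For each day $s$, also draw a uniform $U'_s\in[0,1)$, shared by all features. Replace the coin $u/M_{s,\ell}$ by $(u-U_s')/M_{s,\ell}$, and use the coin $1-U'_s$ after day $T$.

This changes no offer up to day $T$, because $M_{s,\ell}\pi_{s,r}$ is an integer for $r\le T$. For any fixed secrets, a uniform feature of a sheet now runs exactly the chain of Section 4.1, independently of its exit rounds. Let $Z$ denote a feature's number of low offers.

**Diminishing returns.** Fix the secrets and the auxiliary randomness. Within a sheet, condition on the address $y$ and on all entries $v_{t,J_t}$. This determines $Z$ and the rounds in which the feature is open. The remaining entries of $v$ are still independent.

For $j\ne J_t$, let $q_{t,j}$ be the conditional probability that the feature is covered by a pair of $\mathbf S'$ with round $t$ and index $j$. This event depends only on $v_{t,j}$, and it requires the first component of $v_{t,j}$ to be $1$. Since elements arrive only in rounds with $a\le K'$, we have $q_{t,j}\le1/(K_0+1)$. By (2), the conditional probability of being covered is
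$$1-\prod_{t,j}(1-q_{t,j})\le1-\exp\Big(-\big(1+\tfrac1{K_0}\big)\sum_{t,j}q_{t,j}\Big)\le I(\lambda^Z)+\big(1+\tfrac1{K_0}\big)\lambda^Z\sum_{t,j}q_{t,j}.\tag{7}$$

Define the *cost* of a pair as the sum, over the features in its cell, of the feature's weight times $\lambda^Z$. Sum (7) over all features and take expectations. Since $Z$ does not depend on the remaining entries of $v$, part 3 of Lemma 4.3 gives
$$\mathbb E[f(\mathbf S')]\le W\bar I+\big(1+\tfrac1{K_0}\big)\,\mathbb E[\text{total cost of }\mathbf S'].\tag{8}$$

**The cost of one pair.** Fix the secrets and the tail, and average over the variables $U'_s$. Consider a wrong pair on day $s$ at level $\ell$, whose label has address $x$. By (F3), every feature in its cell has the same steps $\omega_{\ge s}$ as $x$. The cell places no condition on the coins or the earlier steps, other than that an offer is made on day $s$. The calculation in (3) and part 2 of Lemma 4.3 show that the averaged cost is
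$$\theta_\ell\,h\sum_{\tau\le s}\mathbb E[\lambda^{Z_\tau}\mathbf 1_{\mathcal O_{\tau,s}}\mid\omega_{\ge s}]\le\theta_\ell\min\{1,\psi\lambda^{m-D_s(x)}\}.$$

Choose an integer $m'\ge m$ with $\nu\gamma^{m'}\ge1$. For every $D\ge0$,
$$\min\{1,\psi\lambda^{m-D}\}\le\nu\gamma^{\min\{D,m'\}}+\mu(D).\tag{9}$$
For $D<m$ this follows from the definition of $\mu$. For $m\le D\le m'$ it follows from $1/\lambda\le\gamma$. For $D>m'$ it follows from the choice of $m'$. We sum the two terms of (9) separately.

**Charging to capacity.** A label born on day $\tau$ that is on sale at level $\ell$ on day $s$ satisfies $\ell+D_s(x)=D_\tau(x)$. Each of its pairs therefore contributes, through the first term of (9), at most
$$\frac{\nu\,\gamma^{\min\{D_\tau(x),\,H+m'\}}}{\Lambda(1-1/\gamma)}.$$
This bound does not depend on the pair, and the label has at most $cB$ pairs in $\mathbf S$. We also have
$$\mathbb E\big[\gamma^{\min\{D,H+m'\}}\big]=1+(H+m')(1-1/\gamma).$$
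Summing over the $|G|T\Lambda$ labels gives at most $c\nu W(1+H_0/H)$ in expectation, with $H_0=m'+\gamma/(\gamma-1)$.

**Charging to elements.** Since $\mu\ge0$, we may sum the second term of (9) over all pairs of $\mathbf X$. By (F4), the label of an element of day $s$ is determined by $\xi_{<s}$ and the secrets $J_t$. By (F2), its climb $D_s(x)$ is still distributed as $D$ given these. By (F5), the expected sum is at most $W\,\mathbb E[\mu(D)]$.

Substituting both charges in (8) and adding the right pairs proves the lemma. ∎

### A.5. Proof of Lemma 4.6

Since $\mathbb E[\gamma^D\mathbf 1_{D<m}]=m(1-1/\gamma)$, we have
$$\mathbb E[\mu(D)]=\lambda\psi^2P-\nu m(1-1/\gamma).$$
The quantity in the lemma is therefore
$$P(1-\lambda\psi)+\Big(1-\frac{\ln(1/\lambda)}h\Big)\lambda\psi^2P+\psi\gamma^{-m}\big(c-m(1-1/\gamma)\big).\tag{10}$$

Fix $\alpha>0$ and $\beta\in(0,1]$. Let $m\to\infty$ along admissible rational parameters with $m\ln\gamma\to\alpha$ and $m\ln(1/\lambda)\to\beta\alpha$. When $\beta=1$, take $\lambda=1/\gamma$. Then $P$ tends to $P_0=1-e^{-\alpha}$, and $\psi$ tends to
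$$\psi_0=\frac1{P_0}\int_0^\alpha e^{-z}e^{-\beta(\alpha-z)}\,dz.$$
By the definition of $h$, the ratio $\ln(1/\lambda)/h$ tends to $(1-\psi_0)/\psi_0$. Hence (10) tends to
$$P_0(1-\psi_0)+P_0\psi_0(2\psi_0-1)+\psi_0e^{-\alpha}(c-\alpha).\tag{11}$$

Let $d\ge1$ attain the maximum in $R(c)$, and set $\alpha=cd$. The derivative of $(1-e^{-cd})/(1+d)$ has the sign of $c(1+d)-(e^{cd}-1)$, which is strictly decreasing in $d$. Therefore
$$c(1+d)\le e^\alpha-1,\qquad\text{with equality if }d>1.\tag{12}$$
Moreover, $d=1$ exactly when $c\ge c^*$, and equality holds in (12) exactly when $c\le c^*$.

As $\beta$ goes from $0$ to $1$, the value $\psi_0$ decreases continuously from $1$ to $\alpha/(e^\alpha-1)$. By (12), the latter is at most $d/(1+d)$. So we can choose $\beta\in(0,1]$ with $\psi_0=d/(1+d)$, and this choice is $\beta=1$ when $c\le c^*$. Expression (11) becomes
$$\frac{P_0}{1+d}+\psi_0\,(d-1)\Big(\frac{P_0}{1+d}-ce^{-\alpha}\Big).$$
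The second term vanishes by (12), and the first is $R(c)$. ∎

## B. Proof of Theorem 5.1

Let $K_0=\lceil\sqrt B\,\rceil$ and $K=B+K_0$. There are $T$ groups of advertisers, each with one advertiser for every $g\in\mathbb Z_N$. A uniformly random permutation gives the groups distinct *last days* in $[T]$. Day $s$ has rounds $t=(s,a)$ for $a\in[B]$, with independent uniform secrets $J_t\in\mathbb Z_N$.

Each advertiser has its own features, of total weight $1$. They are uniform over vectors $v$ with entries $v_{t,j}\in[K-a+1]$. A feature is open in round $t$ if $v_{t',J_{t'}}\ne1$ in every earlier round $t'$ of the same day. The cell $(t,j)$ consists of the open features with $v_{t,j}=1$, and it has weight $1/K$.

Round $t$ of day $s$ brings one element for each $g'\in\mathbb Z_N$. For advertiser $g$ of a group whose last day is at least $s$, this element covers the cell $(t,g+g')$. For all other advertisers it covers nothing. A pair that covers a cell is right if $g+g'=J_t$, and wrong otherwise.

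**The optimum.** Give the elements of day $s$ to the group whose last day is $s$, using right pairs only. Each advertiser receives $B$ disjoint cells. Hence $f(\mathbf S^*)\ge TN\cdot B/K$.

**The algorithm.** The oracle does not reveal $J_t$ before round $t$ ends. So the right pairs cover expected weight at most $TB/K$, which is at most $1/N$ per advertiser on average.

Suppose that an advertiser keeps $y$ wrong pairs. Condition on the entries $v_{t,J_t}$ and apply the first inequality of (7). The sum $\sum q_{t,j}$ has mean at most $y/K$ over the features. By Jensen's inequality, the wrong pairs cover weight at most
$$1-\exp\big(-(1+1/K_0)\,y/K\big)\le1-e^{-y/B},$$
where we used $K_0^2\ge B$.

On each day $s'\le s$, given what the algorithm has seen, the group with last day $s$ is uniform among the $T-s'+1$ remaining groups. The expected number of useful elements per advertiser of that group is therefore at most $Bz_s$, where
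$$z_s=\sum_{s'=1}^s\frac1{T-s'+1}.$$
Each advertiser keeps at most $cB$ elements, and the function $1-e^{-\min\{z,c\}}$ is concave and nondecreasing. The expected payoff per advertiser is thus at most
$$\frac1N+\frac1T\sum_{s=1}^T\big(1-e^{-\min\{z_s,c\}}\big).$$
As $N,T\to\infty$, this tends to
$$\int_0^1\min\{z,\,1-e^{-c}\}\,dz=\tfrac12(1-e^{-2c}).$$
Fix $N$ and $T$ large, which fixes $k=TN$. Since $B/K\to1$ as $B\to\infty$, the theorem follows. ∎
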